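# MLLE Weights: A Short Proof of the Error Bound Using Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified locally linear embedding (MLLE) of Zhang and Wang rests on a theorem that builds $s$ nearly optimal weight vectors from the $s$ smallest singular values of a neighborhood matrix and their singular vectors. We prove this theorem in a few lines from one orthogonality relation, for every real matrix and every admissible $s$, with no case distinction. The proof replaces the sum of two terms in the original bound by the square root of the sum of their squares, and the new bound is attained. We also bound the errors of the regularized weights and prove the accompanying condition number estimate, with an absolute value that is missing from its original statement.

## 1 Introduction

Nonlinear dimensionality reduction seeks a few coordinates that describe data lying near a manifold in a large ambient space. Locally linear embedding (LLE) [6] approximates each point by an affine combination of its neighbors and asks the new coordinates to respect the same combinations. The weights of these combinations can be very sensitive to the data, and several remedies have been proposed. Goldberg and Ritov [2] take the shortest weight vector in the span of the trailing singular vectors of the neighborhood matrix. Lin and Chen [5] impose several linear relations on the tangential part of each neighborhood. The earlier method MLLE of Zhang and Wang [9] uses several linearly independent weight vectors at each point. See [1, 7] for the relations among methods of this kind.

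This paper is concerned with the main theorem behind MLLE, [9, Theorem 2.2]. It says that each of $s$ explicit weight vectors has an error exceeding the minimum by at most the $s$-th smallest singular value of the neighborhood matrix. The theorem is stated in [9] without proof. It looks like an instance of the triangle inequality, but that estimate puts a factor $|1-\alpha|$ in front of the minimal error, and the parameter $\alpha$ of the construction can exceed 2.

Our aim is a proof that is about as short as this estimate and holds in every case. The difference between a constructed residual and the optimal residual is a common leg of two right triangles, and comparing the triangles gives the bound. The construction is due to Zhang and Wang. The orthogonality is the classical optimality condition of least squares [3]. Statisticians know it as the fact that a minimum variance unbiased estimator is uncorrelated with unbiased estimators of zero [4]. Our contribution is its application to the MLLE weights, and no result of [9] is assumed.

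We know of no earlier complete proof with which to compare ours. We were unable to consult the later journal article [8], so we claim neither priority nor greater simplicity with respect to any argument it contains. The analysis of isometric manifolds and the comparison with tangent space alignment in [9] are separate matters and are not treated here.

## 2 The Multiple Weight Vectors

Let $x\in\mathcal R^m$ have neighbors $x_1,\ldots,x_k$, and put $G=[x_1-x,\ldots,x_k-x]$. We write $\mathbf 1_k$ for the vector of $k$ ones and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. A *weight vector* is a vector $w\in\mathcal R^k$ with $\mathbf 1_k^Tw=1$. Its error is $\|x-\sum_jw_jx_j\|=\|Gw\|$. A weight vector $w^*$ is *optimal* if its error is minimal. An optimal one exists, since the residuals $Gw$ of the weight vectors form an affine subspace of $\mathcal R^m$.

We recall the construction of [9]. Let $\sigma_1\ge\cdots\ge\sigma_k\ge0$ be the singular values of $G$, that is, the square roots of the eigenvalues of $G^TG$. Fix $1\le s\le k$, and let the columns of $V\in\mathcal R^{k\times s}$ be orthonormal right singular vectors for the $s$ smallest of them. Set $\alpha=\|V^T\mathbf 1_k\|/\sqrt s$. The vectors $V^T\mathbf 1_k$ and $\alpha\mathbf 1_s$ have equal length, so there is a Householder matrix $H$, possibly the identity, with $HV^T\mathbf 1_k=\alpha\mathbf 1_s$. Since $H$ is symmetric and orthogonal, the columns $v_1,\ldots,v_s$ of $VH$ are orthonormal and satisfy

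$$\mathbf 1_k^Tv_\ell=\alpha,\qquad \|Gv_\ell\|\le\|GV\|=\sigma_{k-s+1}. \tag{2.1}$$

The outer inequality in the next theorem is the bound of [9, Theorem 2.2].

**Theorem 2.1** *Let $G\in\mathcal R^{m\times k}$ and $1\le s\le k$, and let $w^*$ be any optimal weight vector. Then*

$$w^{(\ell)}=(1-\alpha)w^*+v_\ell,\qquad \ell=1,\ldots,s,$$

*are linearly independent weight vectors, and*

$$\|Gw^{(\ell)}\|\le\sqrt{\|Gw^*\|^2+\sigma_{k-s+1}^2}\le\|Gw^*\|+\sigma_{k-s+1}. \tag{2.2}$$

*Proof.* Put $z=v_\ell-\alpha w^*$. By (2.1), $\mathbf 1_k^Tz=0$, so every $w^*+tz$ is a weight vector, including $w^{(\ell)}=w^*+z$. Hence $\|Gw^*+tGz\|^2$ is smallest at $t=0$, which forces $Gz\perp Gw^*$. Applying Pythagoras' theorem twice,

$$\|Gw^{(\ell)}\|^2-\|Gw^*\|^2=\|Gz\|^2\le\|Gz+\alpha Gw^*\|^2=\|Gv_\ell\|^2\le\sigma_{k-s+1}^2 .$$

This gives (2.2). If $\sum_\ell c_\ell w^{(\ell)}=0$, then summing the entries gives $\sum_\ell c_\ell=0$. Therefore $\sum_\ell c_\ell v_\ell=0$, and all $c_\ell$ vanish. ∎

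The first inequality in the proof loses exactly $\alpha^2\|Gw^*\|^2$. Keeping this term gives the error itself,

$$\|Gw^{(\ell)}\|^2=(1-\alpha^2)\|Gw^*\|^2+\|Gv_\ell\|^2. \tag{2.3}$$

### 2.1 The explicit optimal weight vector

The proof needs no formula for $w^*$. A particular vector is specified in [9, Theorem 2.1], however, and we check that it is optimal so that nothing is borrowed. Let $y_0$ be the orthogonal projection of $\mathbf 1_k$ onto the null space of $G$. Let $y_1=(G^TG)^+\mathbf 1_k$, where $+$ denotes the Moore–Penrose inverse.

If $y_0\ne0$, the specified vector is $y_0/\mathbf 1_k^Ty_0$. Its denominator is $\|y_0\|^2>0$, and its error is zero.

If $y_0=0$, the specified vector is $y_1/\mathbf 1_k^Ty_1$. In this case $\mathbf 1_k$ lies in the range of $G^TG$, so $G^TGy_1=\mathbf 1_k$ and $\mathbf 1_k^Ty_1=\|Gy_1\|^2>0$. The error is therefore $1/\|Gy_1\|$. This is minimal, because every weight vector $w$ satisfies $1=(Gy_1)^TGw\le\|Gy_1\|\,\|Gw\|$.

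## 3 The Regularized Weights of MLLE

In computations MLLE uses a regularized vector in place of $w^*$. For $G\ne0$ and $\gamma>0$, put

$$\delta=\gamma\|G\|_F^2,\qquad y=(G^TG+\delta I)^{-1}\mathbf 1_k,\qquad w(\gamma)=y/\mathbf 1_k^Ty,$$

where $\|\cdot\|_F$ is the Frobenius norm. The weights are then the columns of

$$W=(1-\alpha)w(\gamma)\mathbf 1_s^T+VH. \tag{3.4}$$

They are weight vectors, since $\mathbf 1_k^TW=\mathbf 1_s^T$ by (2.1). To bound their errors we use the standard device of writing a regularized least squares problem as an ordinary one for a taller matrix.

**Theorem 3.1** *Let $G\ne0$ and $\gamma>0$, and let $w^*$ be an optimal weight vector for $G$. Every column $w$ of the matrix (3.4) satisfies*

$$\|Gw\|^2+\delta\|w\|^2\le\|Gw^*\|^2+\sigma_{k-s+1}^2+\delta\,(1+\|w^*\|^2).$$

*Proof.* Let $G_\delta=\begin{bmatrix}G\\ \sqrt\delta\,I\end{bmatrix}$, so that $G_\delta^TG_\delta=G^TG+\delta I$. Its squared singular values are $\sigma_j^2+\delta$, and the same $V$, $\alpha$ and $H$ serve for it. By Section 2.1, $w(\gamma)$ is optimal for $G_\delta$. Theorem 2.1 now gives

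$$\|G_\delta w\|^2\le\|G_\delta w(\gamma)\|^2+\sigma_{k-s+1}^2+\delta\le\|G_\delta w^*\|^2+\sigma_{k-s+1}^2+\delta,$$

which is the assertion. ∎

The independence argument in Theorem 2.1 can also be made quantitative. It then bounds the condition number $\operatorname{cond}(W)=\sigma_{\max}(W)/\sigma_{\min}(W)$.

**Theorem 3.2** *For $G\ne0$ and $\gamma>0$, the matrix (3.4) satisfies*

$$\operatorname{cond}(W)\le\big(1+\sqrt k\,|1-\alpha|\,\|w(\gamma)\|\big)^2 .$$

*Proof.* Put $\beta=1+\sqrt k\,|1-\alpha|\,\|w(\gamma)\|$. Since $s\le k$, (3.4) gives $\|W\|\le\beta$. Since $\mathbf 1_k^TW=\mathbf 1_s^T$, it also gives

$$VH=\big(I-(1-\alpha)w(\gamma)\mathbf 1_k^T\big)W.$$

Thus $\|c\|=\|VHc\|\le\beta\|Wc\|$ for all $c\in\mathcal R^s$, and $\sigma_{\min}(W)\ge1/\beta$. ∎

For $\alpha\le1$ this is [9, Theorem 2.3]. That statement has $1-\alpha$ in place of $|1-\alpha|$ and can fail for $\alpha>1$, as the last example of Section 5 shows.

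## 4 Comparison to the Triangle Inequality

Estimating the two terms of $w^{(\ell)}$ separately gives

$$\|Gw^{(\ell)}\|\le|1-\alpha|\,\|Gw^*\|+\sigma_{k-s+1}. \tag{4.5}$$

The right side is at most the bound of [9] exactly when $\alpha\le2$ or $Gw^*=0$. Since $\alpha\le\sqrt{k/s}$, this covers the common situation $s\ge k/4$. It does not cover the whole theorem, as the first example of Section 5 shows.

Some property of the Euclidean norm is needed to remove the factor $|1-\alpha|$. The argument of Theorem 2.1 shows that, for every $v\in\mathcal R^k$ and $\alpha=\mathbf 1_k^Tv$,

$$\|G((1-\alpha)w^*+v)\|\le\|Gw^*\|+\|Gv\|. \tag{4.6}$$

This is false if errors are measured in the maximum norm. Let $G\in\mathcal R^{2\times9}$ have rows $(1,\ldots,1)$ and $(1,-10,0,\ldots,0)$. The residual of every weight vector has first entry 1. So $w^*=(1,0,\ldots,0)^T$, with residual $(1,1)^T$, is optimal in the maximum norm. For $v=\mathbf 1_9/3$ we have $\alpha=3$, $Gv=(3,-3)^T$ and $G(-2w^*+v)=(1,-5)^T$. The left side of (4.6) is then 5 and the right side is 4. Hence (4.6) does not follow from optimality and the norm axioms alone.

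## 5 Examples

Our first two examples use the matrices

$$G=bI+\frac{a-b}{k}\mathbf 1_k\mathbf 1_k^T,\qquad a,b>0.$$

Such a matrix multiplies $\mathbf 1_k$ by $a$ and the vectors orthogonal to $\mathbf 1_k$ by $b$. By Section 2.1, $w^*=\mathbf 1_k/k$ is optimal, with error $a/\sqrt k$.

First, take $k=9$, $s=1$, $a=1$ and $b=2$. Then $V=\mathbf 1_9/3$, $\alpha=3$, $\sigma_9=1$ and $\|Gw^*\|=1/3$. The triangle inequality (4.5) gives only $5/3$, while the bound to be proved is $4/3$. Theorem 2.1 gives $\sqrt{10}/3$, and (2.3) gives the true error $1/3$.

Next, take any $1\le s<k$ and $a>b$. The columns of $V$ are orthogonal to $\mathbf 1_k$, so $\alpha=0$ and $\|Gv_\ell\|=b=\sigma_{k-s+1}$. By (2.3), the first inequality in (2.2) is an equality for every $\ell$. The second is strict, because both terms are positive.

Finally, take $G=[1,-1]$ and $s=1$. Then $V=\mathbf 1_2/\sqrt2$, $\alpha=\sqrt2$, and $W=w(\gamma)=\mathbf 1_2/2$ for every $\gamma>0$. Thus $\operatorname{cond}(W)=1$, whereas

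$$\big(1+\sqrt k\,(1-\alpha)\|w(\gamma)\|\big)^2=(2-\sqrt2)^2<1 .$$

The absolute value in Theorem 3.2 therefore cannot be omitted.
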